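# The Minimax Rate for a Homogeneous Effect in Integrative Quantile Regression with Latent Subgroups

Claude

*Autonomous unpublished manuscript*

**Keywords:** Homogeneity; Integrative analysis; Latent subgroups; Minimax lower bound; Quantile regression

## Abstract

Integrative analysis aims to estimate a coefficient shared by many datasets as accurately as an oracle that knows which datasets are alike. We determine when this is possible in a basic quantile regression model. There are $K$ datasets of size $m$ and one bounded covariate with a common slope. The intercepts are bounded and take at most $S$ unknown values, where $S\ge2$ is fixed and no separation is assumed. The conditional error densities are bounded, and on a fixed interval they are bounded away from zero and Hölder continuous of order $\alpha\in[0,1]$. For $m\ge5S+1$ and large $K$, we prove that the minimax rate for the slope is
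$$(mK)^{-1/2}+\{m^{-1/2}K^{-1/(4S-2)}\}^{1+\alpha}.$$
The oracle rate is therefore attainable if and only if $K=O(m^{\alpha(2S-1)/(2S-2-\alpha)})$. For two subgroups and Lipschitz densities, this means $K=O(m^3)$. The lower bound holds for light-tailed errors with the same conditional law in every dataset. It also shows that, when $K$ grows fast enough, the conditions used for the oracle property of doubly penalized quantile regression do not permit consistent variable selection by any method. The upper bound is attained by an estimator that does not use $\alpha$.

## 1. Introduction

Studies repeated at many sites usually involve two kinds of coefficients. Some, such as a baseline level, change between sites, often through a few unobserved site types. Others, such as a treatment effect, are the same everywhere. A main reason for analyzing the sites jointly is to estimate coefficients of the second kind with the precision of the combined sample. In mean regression this is easy, because centering each dataset removes its baseline. A conditional quantile restriction is not preserved by centering.

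Fusion penalties are a common way to learn the site types (Tang and Song, 2016; Ma and Huang, 2017; Yang et al., 2019), and Li and Li (2026) derived minimax rates for such sharing under Gaussian errors. Zeng et al. (2025) combined fusion and sparsity penalties with the quantile loss. Their oracle theorem states that the estimator which knows the subgroups is a local minimizer with probability tending to one. When the number of distinct coefficients is fixed, their conditions C1–C4 admit signals of order $n^{-1/2+c}$ for small $c>0$, where $n$ is the total sample size. These conditions do not restrict the number of datasets. As Stokell et al. (2021) noted for least squares, a statement about local minimizers need not describe what any estimator can achieve.

The closest results concern panel data with $K$ units and $m$ periods. With unrestricted intercepts, the slope need not be identified for fixed $m$ (Rosen, 2012). Kato et al. (2012) obtained the root-$n$ rate when $K^2(\log K)^3/m\to0$. Galvao et al. (2020) weakened this to $K(\log m)^2/m\to0$ for densities with a bounded derivative. A leading bias of order $1/m$ was found by Galvao and Kato (2016) for a smoothed estimator, and by Arellano et al. (2026) and Chiang and Wu (2026) for the unsmoothed one. Gu and Volgushev (2019) and Zhang et al. (2019) studied grouped coefficients that are separated well enough for the units to be classified. These results concern particular estimators, and they do not determine the best accuracy when the subgroups are few but possibly close together.

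We study this question in the model
$$y_{ik}=a_k+\theta w_{ik}+\varepsilon_{ik},\qquad \Pr(\varepsilon_{ik}\le0\mid w_{ik})=\tau, \tag{1.1}$$
for $i=1,\dots,m$ and $k=1,\dots,K$, with $n=mK$. The intercepts take at most $S$ values. This is the model of Zeng et al. (2025) with one heterogeneous and one homogeneous coefficient. For error densities of Hölder order $\alpha\in[0,1]$, and under the conditions of Section 2.1, we show that the minimax rate for $\theta$ is
$$R_n=n^{-1/2}+\big\{m^{-1/2}K^{-1/(4S-2)}\big\}^{1+\alpha}. \tag{1.2}$$

There are three contributions. First, we prove the lower bound for all $m$ and $K$. Second, we prove the matching upper bound, without logarithmic factors, for $m\ge5S+1$, large $K$ and every nondegenerate covariate law on $[0,1]$. For Lipschitz densities, the root-$n$ rate thus extends to $K\asymp m^{(2S-1)/(2S-3)}$ and no further. Third, when $K$ exceeds this threshold by a power, we give models satisfying C1–C4 in which no procedure can decide whether $\theta=0$.

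Several tools come from the theory of finite mixtures. The exponent $1/(4S-2)$ is the one found for mixing distributions by Heinrich and Kahn (2018), and our Gaussian calculation is the moment-matching argument of Wu and Yang (2020). We also use minimum distance fitting (Deely and Kruse, 1968) and orthogonal polynomials of a mixing distribution (Lindsay, 1989; Wu and Yang, 2020). Two steps are new to our knowledge. One is a transformation that turns uncertainty about the intercepts into uncertainty about a slope identified within each dataset. The other is an interpolation statistic that raises the mixture rate to the power $1+\alpha$, although every dataset has its own unknown error law.

Section 2 describes the model class, the least favorable models and the estimator. Section 3 states the results, and Section 4 concludes. The proofs are in Appendices A and B.

**Notations.** Positive constants $c,C$ may change between occurrences. They may depend on $\tau,S,\alpha,\Lambda$, the covariate law and the error probability $\eta$, but not on $m$, $K$ or the true model. A *line* is a function $\lambda(w)=t+\vartheta w$. We write $\|X\|_2=(EX^2)^{1/2}$ for a random variable, and $\|p\|_1$ for the sum of the absolute coefficients of a polynomial. Throughout,
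$$u=K^{-1/(4S-2)},\qquad\text{so that}\qquad u^{2S-1}=K^{-1/2}.$$

## 2. Methodologies

### 2.1. The model class

Fix $\tau\in(0,1)$, an integer $S\ge2$ and a constant $\Lambda$. The pairs $(w_{ik},\varepsilon_{ik})$ are independent, and identically distributed within each dataset. Let $\mathcal P_\alpha$ be the class of models (1.1) satisfying the following conditions.

**A1.** The covariates have a fixed law $P_w$ on $[0,1]$ that is not a point mass.

**A2.** $|\theta|\le1$ and $|a_k|\le1$, and $a_1,\dots,a_K$ take at most $S$ distinct values.

**A3.** The conditional error density $f_k(\cdot\mid w)$ is at most $\Lambda$ on $\mathbb R$. On $[-4,4]$ it is at least $1/\Lambda$ and satisfies $|f_k(x\mid w)-f_k(x'\mid w)|\le\Lambda|x-x'|^\alpha$.

The last requirement is void for $\alpha=0$, so $\mathcal P_\alpha\subset\mathcal P_0$. No moments, group sizes, gaps or smoothness in $w$ are assumed. The cases $\alpha=0$ and $\alpha=1$ are the counterparts of conditions C2 and C2+ of Zeng et al. (2025). Condition A3 asks more near zero, since it must hold throughout an interval that covers the range of the intercepts.

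### 2.2. Least favorable models

Let $D=2S-1$, $0<h\le1/D$ and $\theta_1=h^{1+\alpha}/\pi$. Let $Z_{ik}$ be independent normal variables with variance one and $\tau$-quantile zero, independent of the covariates. Given labels $j_k\in\{0,\dots,D\}$, put
$$y_{ik}=v_{ik}+\theta_1w_{ik}\sin^2\!\Big(\frac{\pi v_{ik}}{2h}\Big),\qquad v_{ik}=j_kh+Z_{ik}. \tag{2.3}$$
The response is increasing in $v_{ik}$, so its conditional $\tau$-quantile is $j_kh+\theta_1w_{ik}\mathbf 1\{j_k\text{ odd}\}$. Labels that are all even give slope $0$, and labels that are all odd give slope $\theta_1$. In both cases there are at most $S$ intercepts. The transformation in (2.3) is the same in the two cases, so finding the slope is at least as hard as distinguishing two interlacing Gaussian mixtures.

### 2.3. Initial estimator and candidate models

In Sections 2.3–2.4 and Appendix B, **responses and coefficients are multiplied by $\sqrt m$**. Thus $|a_k|,|\theta|\le\sqrt m$.

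If $P_w$ has infinite support, fix support points $z_0<\dots<z_{S^2}$. Otherwise fix two support points $z_0<z_1$. Choose $\kappa>0$ so that these points are at least $8\kappa$ apart, and define the cells $B_e=[z_e-\kappa,z_e+\kappa]\cap[0,1]$. In the finite case, take $\kappa$ so small that each cell contains only one support point.

From each dataset take disjoint blocks, numbered $0,\dots,5S$. Their common size $\ell$ is the largest odd integer not exceeding $m/(5S+1)$, so $\ell\asymp m$. For a line $\lambda$, let
$$\psi^e_{ik}(\lambda)=\mathbf 1\{w_{ik}\in B_e\}\big[\mathbf 1\{y_{ik}\le\lambda(w_{ik})\}-\tau\big].$$
Block $b$ provides a *score* and a *vote*,
$$\widehat U^{e,b}_k(\lambda)=\frac{\sqrt m}{\ell}\sum_{i\in\text{block }b}\psi^e_{ik}(\lambda),\qquad
\xi^{e,b}_k(\lambda)=\operatorname{sgn}\sum_{i\in\text{block }b}\operatorname{sgn}\{\psi^e_{ik}(\lambda)-\zeta_{ik}\}.$$
Here $\zeta_{ik}$ are auxiliary independent uniform variables on $[-1,1]$, and $\operatorname{sgn}0=1$. Write $U^e_k(\lambda)$ and $g^e_k(\lambda)$ for the means of the score and the vote.

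The initial estimator $\check\theta$ is the slope of a line minimizing $\max_{e=0,1}|\widehat U^{e,0}_1(\lambda)|$ over lines with both coefficients in $[-\sqrt m,\sqrt m]$. Given tuning constants $\kappa_1,\kappa_2$, call a slope $\vartheta$ *admissible* if $|\vartheta-\check\theta|<\kappa_1$. For a list $\boldsymbol\lambda=(e_b,\lambda_b)_{b=1}^d$ of $d\le2S$ cells and lines with admissible slopes, define
$$\widehat G(\boldsymbol\lambda)=\frac1K\sum_{k=1}^K\prod_{b=1}^d\xi^{e_b,b}_k(\lambda_b),\qquad
G_P(\boldsymbol\lambda)=\frac1K\sum_{k=1}^K\prod_{b=1}^d g^{e_b}_k(\lambda_b),$$
where the means are computed under the model $P$. A model $P'\in\mathcal P_0$ is a *candidate* if its slope $\theta'$ is admissible and
$$\sup_{\boldsymbol\lambda}|\widehat G(\boldsymbol\lambda)-G_{P'}(\boldsymbol\lambda)|<\kappa_2K^{-1/2}. \tag{2.4}$$

### 2.4. The interpolation statistic

With high probability, every candidate has $|\theta'-\theta|\le Cu$. To improve on this, we test each candidate on the unused blocks.

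Fix a candidate $P'$, and let $a'_*$ be its most frequent intercept. Subtract $a'_*+\theta'w_{ik}$ from every response. Then $P'$ has slope zero, and its most frequent intercept is zero. We write $t$ for the horizontal line at height $t$. Let $\nu$ put mass $1/K$ at each intercept $a'_k$ in $[-1,1]$, and let $\mathcal F$ be the set of distinct intercepts of $P'$ outside $[-1,1]$.

For $j$ up to the number of atoms of $\nu$, let $\Pi_j$ be the monic orthogonal polynomial of degree $j$ for $\nu$, and put $\Gamma_j^2=\int\Pi_j^2\,d\nu$. The roots of $\Pi_j$ are simple and lie in $[-1,1]$. The last of these polynomials vanishes on the support of $\nu$, so we can define
$$r_0=\min\{j\ge1:\Gamma_j\le u^j\}.$$
If $r_0\ge2$, put $r=r_0$ and let the *nodes* $t_1,\dots,t_r$ be the roots of $\Pi_r$. If $r_0=1$, put $r=2$, let $t_1$ be the root of $\Pi_1$, and let $t_2=t_1+u$. Define
$$\Pi(x)=\prod_{l}(x-t_l),\qquad d_i=\prod_{l\ne i}(t_i-t_l)^{-1},\qquad L_i(x)=d_i\prod_{l\ne i}(x-t_l).$$

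The quantity we estimate in dataset $k$ is
$$T_k=\sum_{i=1}^r d_i\,U^1_k(t_i)\prod_{l\ne i}\{-U^0_k(t_l)\}. \tag{2.5}$$
If $U^0_k$ were linear, $T_k$ would be a positive multiple of the Lagrange interpolant of $U^1_k$, evaluated at the zero of $U^0_k$. The two functions have the same zero exactly when $\theta'=\theta$.

Since $T_k$ is a polynomial in the score means, it can be estimated without bias. Put $\widehat V=\widehat U^{1,5S}_k$ and $\widehat U_b=\widehat U_k^{0,4S+b}$, and let
$$\widehat T_k=\sum_{q=0}^{r-1}\widehat E_q\sum_{i=1}^r d_i\widehat V(t_i)\prod_{b=1}^q\widehat U_b(t_i),\qquad
\widehat E_q=\sum_{1\le l_{q+1}<\dots<l_{r-1}\le r}\ \prod_{b=q+1}^{r-1}\{-\widehat U_b(t_{l_b})\}, \tag{2.6}$$
with $\widehat E_{r-1}=1$. Datasets far from the nodes are suppressed by the weight
$$W_k=\{1-\xi_k(0)\tilde\xi_k(0)\}\prod_{a\in\mathcal F}\xi_k(a)\tilde\xi_k(a).$$
Every vote in $W_k$ uses the cell $B_0$ and its own block among $2S+1,\dots,4S$. The statistic is
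$$\widehat\Psi(P')=\frac1K\sum_{k=1}^KW_k\widehat T_k. \tag{2.7}$$

> **Algorithm 1.**
>
> **Step 1.** Compute $\check\theta$ and the set of candidates.
>
> **Step 2.** For each interval $[jK^{-1/2},(j+1)K^{-1/2})$ that contains the slope of a candidate, select one such candidate.
>
> **Step 3.** Find a selected candidate that minimizes $|\widehat\Psi(P')|$, and return $\widehat\theta=\theta'/\sqrt m$. Return $0$ if there is no candidate.

The pairs $(\theta',G_{P'})$ form a separable set in the supremum norm, and candidacy is an open condition. The selection can therefore be made measurably from a fixed countable dense subfamily.

## 3. Theoretical results

### 3.1. Lower bound

**Theorem 1.** *There is a constant $\Lambda_0$, depending only on $\tau$, with the following property. Let $\Lambda\ge\Lambda_0$, $S\ge2$, $\alpha\in[0,1]$ and $\eta\in(0,1)$. There is $c>0$ such that, for all $m,K\ge1$ and every possibly randomized estimator $\widehat\theta$,*
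$$\sup_{P\in\mathcal P_\alpha}P\big(|\widehat\theta-\theta|\ge cR_n\big)\ge\frac{1-\eta}{2}.$$
*This remains true over the models in $\mathcal P_\alpha$ whose conditional error law is sub-Gaussian and the same in every dataset.*

The loss relative to the oracle therefore needs neither heavy tails nor error laws that differ between datasets. In (2.3) it arises because the error law depends on the covariate, which the quantile restriction allows.

We now apply the construction to the conditions of Zeng et al. (2025). Condition C1 requires a bounded design with a well-conditioned oracle Gram matrix. Conditions C2 and C2+ require a continuous density that is bounded above and below near zero and is Lipschitz at zero. When the number of distinct nonzero coefficients is bounded, C3 holds automatically. In that case C4 requires all nonzero coefficients and subgroup gaps to be at least of order $n^{-1/2+c}$ for some $c>0$.

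**Corollary 1.** *Let $K\to\infty$ with $K\ge m^\gamma$ for a fixed $\gamma>(2S-1)/(2S-3)$. There are two families of models (1.1) satisfying C1–C4 and C2+, with $\theta=0$ in the first and $\theta\neq0$ in the second, such that for any sequence of tests the sum of the two worst-case error probabilities is at least $1-o(1)$.*

Adding independent bounded covariates with zero coefficients does not change the conclusion. Corollary 1 is compatible with the oracle estimator being a local minimizer, but it shows that no rule can reliably select that minimizer. The BIC theorem of Zeng et al. (2025) uses a further condition C5, which we do not claim for these models.

### 3.2. Upper bound and the oracle rate

**Theorem 2.** *Let $S\ge2$ and $\eta\in(0,1)$. There are tuning constants $\kappa_1,\kappa_2$, not depending on $\alpha$, with the following property. For every $\alpha\in[0,1]$ there are $C$ and $K_0$ such that Algorithm 1 satisfies*
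$$\sup_{P\in\mathcal P_\alpha}P\big(|\widehat\theta-\theta|>CR_n\big)\le\eta\qquad\text{for all } m\ge5S+1,\ K\ge K_0.$$

Comparing the two terms of (1.2) gives the following.

**Corollary 2.** *Let $\Lambda\ge\Lambda_0$, $S\ge2$, $\alpha\in[0,1]$, $m\ge5S+1$ and $K\to\infty$. The minimax rate in probability for $\theta$ over $\mathcal P_\alpha$ is $R_n$. It has the oracle order $n^{-1/2}$ if and only if*
$$K=O\big(m^{\alpha(2S-1)/(2S-2-\alpha)}\big).$$

Table 1 lists the first cases. For $\alpha=0$, the oracle rate is lost whenever $K\to\infty$.

**Table 1.** The second term of $R_n$ and the range of the oracle rate.

| $S$ | $\alpha=0$ | $\alpha=1$ | Oracle rate for $\alpha=1$ |
|---|---|---|---|
| 2 | $m^{-1/2}K^{-1/6}$ | $m^{-1}K^{-1/3}$ | $K=O(m^{3})$ |
| 3 | $m^{-1/2}K^{-1/10}$ | $m^{-1}K^{-1/5}$ | $K=O(m^{5/3})$ |
| 4 | $m^{-1/2}K^{-1/14}$ | $m^{-1}K^{-1/7}$ | $K=O(m^{7/5})$ |

## 4. Conclusion

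In model (1.1), the cost of not knowing the subgroups is the finite-mixture rate raised to the power $1+\alpha$. This gives the exact order of the number of datasets that can be pooled at the oracle rate. The lower bound carries over to any larger class that contains these models. The upper bound is proved for one homogeneous covariate, fixed $S$ and $\alpha\le1$. Algorithm 1 is randomized, uses $S$, $\Lambda$ and $P_w$, and is not claimed to be computationally efficient. Smoother densities and several heterogeneous covariates are not treated here.

## Appendix A. Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** Use (2.3) with $h=\eta u/(2D\sqrt m)$.

First, we check that the models belong to $\mathcal P_\alpha$. Condition A2 is clear. The error is $\varepsilon_{ik}=\Theta(Z_{ik})$, where
$$\Theta(z)=z+(-1)^{j_k}\theta_1w_{ik}\sin^2\{\pi z/(2h)\}.$$
Its law depends on the label only through its parity, and $|\varepsilon_{ik}-Z_{ik}|\le1$. We have $\Theta(0)=0$ and
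$$\Theta'(z)=1\pm\tfrac12h^\alpha w_{ik}\sin(\pi z/h)\in[1/2,3/2].$$
The $\alpha$-Hölder constant of $\Theta'$ is at most $\pi/2$, and $\Theta^{-1}$ is 2-Lipschitz. If $\varphi_\tau$ is the density of $Z_{ik}$, the error density is $(\varphi_\tau/\Theta')\circ\Theta^{-1}$. It is bounded and $\alpha$-Hölder on $\mathbb R$, and bounded below on $[-4,4]$, with constants depending only on $\tau$. This gives A3 for $\Lambda\ge\Lambda_0$.

Second, we compare two priors. Put $p_j=2^{1-D}\binom Dj$. These weights sum to one over even $j$ and over odd $j$. Draw the labels independently with the even weights under $H_0$, and with the odd weights under $H_1$.

The data are the same function of $(w_{ik},v_{ik})_{i,k}$ under both hypotheses. The covariates and the deviations $v_{ik}-\bar v_k$ are independent of the dataset means $\bar v_k$, and they have the same law under both hypotheses. It therefore suffices to compare the means. After standardization, these are independent with density $M_0$ or $M_1$, the corresponding mixtures of $N(js,1)$ with $s=\sqrt m\,h$.

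Let $\varphi$ be the standard normal density. We have $M_0\ge2^{1-D}\varphi$ and $\int\varphi(x-\mu)\varphi(x-\mu')/\varphi(x)\,dx=e^{\mu\mu'}$. Hence
$$\chi^2(M_1\|M_0)\le2^{D-1}\sum_{q\ge0}\frac{s^{2q}}{q!}\Big\{\sum_{j=0}^D(-1)^jp_jj^q\Big\}^2.$$
The inner sum vanishes for $q<D$ and is at most $2D^q$ in absolute value. Since $Ds=\eta u/2\le1$ and $\sum_{q\ge3}1/q!<1/4$,
$$\chi^2(M_1\|M_0)\le2^{D-1}(\eta u/2)^{2D}\le\eta^2/K.$$
The Kullback–Leibler divergence between the $K$-fold products is then at most $\eta^2$. By Pinsker's inequality, the total variation distance between the two laws of the data is at most $\eta$. Le Cam's argument (Tsybakov, 2009, Chapter 2) gives, for any estimator, a model under which $|\widehat\theta-\theta|\ge\theta_1/2$ with probability at least $(1-\eta)/2$.

Finally, take $a_k=0$, $\varepsilon_{ik}=Z_{ik}$ and $\theta\in\{0,\eta n^{-1/2}\}$. The Kullback–Leibler divergence is at most $\eta^2/2$, so the same conclusion holds with $\eta n^{-1/2}$ in place of $\theta_1$. The larger of the two separations is at least $cR_n$. □

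**Proof of Corollary 1.** Take $\alpha=1$ and $\eta=1/\log n$ in the construction above. Keep only the label vectors in which each of the $S$ labels occurs at least $2^{-D}K$ times. These have prior probability tending to one, so the total variation distance between the conditioned mixtures tends to zero. This proves the claim about tests.

It remains to check the conditions. The oracle design consists of subgroup indicators and, under $H_1$, the covariate. The subgroup fractions are bounded below and $\operatorname{Var}(w)>0$, so C1 follows from the law of large numbers. Conditions C2 and C2+ follow from the density bounds above, and C3 holds because there are at most $S+1$ distinct coefficients. All nonzero coefficients and gaps are at least $\theta_1$. With $\gamma_*=(2S-1)/(2S-3)$,
$$\sqrt n\,\theta_1=\frac{\eta^2}{4\pi D^2}\Big(\frac{K^{1/\gamma_*}}{m}\Big)^{1/2}\ge\frac{\eta^2}{4\pi D^2}K^{(1/\gamma_*-1/\gamma)/2}.$$
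Since $n\le K^{1+1/\gamma}$, this eventually exceeds a positive power of $n$, which is C4. □

## Appendix B. Proof of Theorem 2

We use the rescaled units of Section 2.3 and assume that $K$ is large. Put
$$\sigma=m^{-\alpha/2},\qquad \rho=\sqrt m\,R_n=K^{-1/2}+\sigma u^{1+\alpha}.$$

**Lemma 1.** *The following hold for every model in $\mathcal P_0$.*

*(1) If $\lambda(w)-a_k-\theta w$ has constant sign and absolute value at least $d$ almost surely on $B_e$, then $U^e_k(\lambda)$ and $g^e_k(\lambda)$ have that sign, with $|U^e_k(\lambda)|\ge c\min(d,\sqrt m)$ and $|g^e_k(\lambda)|\ge c\min(d,1)$. If it vanishes almost surely on $B_e$, both means are zero.*

*(2) $|g^e_k|\ge c\min(1,|U^e_k|)$ and $1-(g^e_k)^2\le4\exp\{-c(U^e_k)^2\}$. Also $|g_k^e(\lambda)-g_k^e(\lambda')|\le C\sup_{[0,1]}|\lambda-\lambda'|$.*

*(3) A line with slope $\delta$ has constant sign and absolute value at least $3\kappa|\delta|$ on $B_0$ or on $B_1$.*

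**Proof of Lemma 1.** Each inner sign in a vote has mean $U^e_k/\sqrt m$. Hence $g^e_k=H(U^e_k/\sqrt m)$, where $H(x)$ is the mean of the majority of $\ell$ independent signs with mean $x$. The function $H$ is odd, and
$$H'(x)=\ell\binom{\ell-1}{(\ell-1)/2}2^{1-\ell}(1-x^2)^{(\ell-1)/2}.$$
Thus $0\le H'\le C\sqrt\ell$, and $H'\ge c\sqrt\ell$ for $|x|\le1/(2\sqrt\ell)$. Hoeffding's inequality gives $1-H(x)^2\le4e^{-\ell x^2/2}$. Together with A3 and $P_w(B_e)>0$, these facts prove (1) and (2). Part (3) holds because the two cells are at least $6\kappa$ apart. □

**Lemma 2.** *The constants $\kappa_1,\kappa_2$ can be chosen so that any true model $P\in\mathcal P_0$ is a candidate with probability at least $1-\eta/2$.*

**Proof of Lemma 2.** Half-planes form a Vapnik–Chervonenkis class, so $E\sup_\lambda|\widehat U^{e,0}_1(\lambda)-U^e_1(\lambda)|\le C$ (van der Vaart and Wellner, 1996, Section 2.14). The means vanish at the true line of the first dataset. At the minimizing line, $\max_{e=0,1}|U_1^e|$ is therefore at most twice the largest deviation. By Lemma 1 and $|\check\theta-\theta|\le2\sqrt m$, it is also at least $c|\check\theta-\theta|$. Markov's inequality gives $\kappa_1$ such that $\theta$ is admissible with probability at least $1-\eta/4$.

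Condition on block 0. It remains to show that $E\sup|\widehat G-G_P|\le CK^{-1/2}$.

A vote is nondecreasing in the intercept and the slope of its line. For $0<\epsilon\le1$, divide the admissible slopes into intervals of length at most $\epsilon$. For the left endpoint of each interval, divide the extended intercept axis into at most $C/\epsilon$ intervals on which $K^{-1}\sum_kg^e_k$ increases by at most $\epsilon$. The votes at the lowest and highest corners of each rectangle bracket all votes in it. By Lemma 1(2), the expected bracket width, averaged over $k$, is at most $C\epsilon$.

A product of votes is a bounded linear combination of products of the indicators $(1+\xi)/2$. Multiplying brackets covers these products by $C\epsilon^{-4S}$ brackets of average width $C\epsilon$. Take $\epsilon=2^{-j}$ for $0\le j\le j_*$, where $2^{-j_*}\asymp K^{-1/2}$, and chain the lower brackets. An increment at level $j$ is bounded by one, has average second moment at most $C2^{-j}$, and has at most $C2^{Cj}$ possible forms. The same holds for the upper brackets. Bernstein's inequality for independent summands now gives
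$$E\sup|\widehat G-G_P|\le C2^{-j_*}+C\sum_{j\le j_*}\Big\{\sqrt{\frac{(j+1)2^{-j}}{K}}+\frac{j+1}K\Big\}\le CK^{-1/2}.$$
Markov's inequality gives $\kappa_2$. □

From now on, condition on blocks $0,\dots,2S$ and suppose that $P$ is a candidate. For any candidate $P'$,
$$\sup|G_P-G_{P'}|\le Cu^{2S-1}. \tag{B.1}$$

**Lemma 3.** *Every candidate satisfies $|\theta'-\theta|\le Cu$.*

**Proof of Lemma 3.** Put $\delta=\theta-\theta'$. Apply Lemma 1(3) to the difference of the highest quantile lines of the two models. Since (B.1) is symmetric, we may assume that the highest line $\lambda_1$ of $P'$ exceeds every line of $P$ by at least $3\kappa|\delta|$ on some cell $B_e$. Let $\lambda_2,\dots,\lambda_s$, with $s\le S$, be the other lines of $P'$, and consider
$$g^e_k(\lambda_1)\prod_{j=2}^s\{g^0_k(\lambda_j)^2+g^1_k(\lambda_j)^2\}.$$
Under $P'$ this vanishes for every $k$. Under $P$, parts (1) and (3) of Lemma 1 show that it is at least $c\min(1,|\delta|)^{2S-1}$ for every $k$. Its average over $k$ is a sum of at most $2^{S-1}$ values of $G$. Hence $\min(1,|\delta|)\le Cu$ by (B.1), and $Cu<1$ for large $K$. □

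For $\alpha=0$ we have $u\le\rho$, so Lemmas 2 and 3 prove the theorem. Assume now that $\alpha>0$.

Fix a candidate and make the subtraction of Section 2.4. The true intercepts then satisfy $|a_k|\le2\sqrt m$, and the true slope is $\delta=\theta-\theta'$, with $|\delta|\le Cu\le1$. By A3, on the interval $I_k=\{t:|t-a_k|\le2\sqrt m+3\}$,
$$c\le (U^e_k)'\le C,\qquad |(U^e_k)'(t)-(U^e_k)'(t')|\le C\sigma|t-t'|^\alpha. \tag{B.2}$$
The zero of $U^e_k$ is $b^e_k=a_k+\delta\bar w^e_k$ for some $\bar w^e_k\in B_e$. If $P_w$ has finite support, then $\bar w_k^e=z_e$. Write $b_k=b^0_k$ and $g_k=g^0_k$. For $t\in I_k$, Lemma 1 gives
$$|g_k(t)|\asymp\min(1,|t-b_k|),\qquad 1-g_k(0)^2\le4e^{-cb_k^2}. \tag{B.3}$$
The same bounds hold under $P'$, with $a_k'$ in place of $b_k$. Define
$$\omega_k=EW_k=\{1-g_k(0)^2\}\prod_{a\in\mathcal F}g_k(a)^2\in[0,1],\qquad \langle\phi\rangle=\frac1K\sum_k\omega_k\phi(b_k),$$
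and
$$N(x)=1+\sum_i|L_i(x)|+u^{-r}|\Pi(x)|.$$
We also use the elementary inequality
$$|x-t|\le(1+|x|)(1+|t|)\min(1,|x-t|). \tag{B.4}$$

The next lemma shows that nodes chosen from the candidate also suit the true model.

**Lemma 4.** *We have $\max_i|d_i|\le u^{1-r}$, $\langle1\rangle\ge c$ and $\langle N\rangle\le C$.*

**Proof of Lemma 4.** Under $P'$, at least $K/S$ datasets have intercept zero, and their expected weights are at least $c$. The average expected weight is a difference of two values of $G$. Hence (B.1) gives $\langle1\rangle\ge c$.

Let $p(x)=\prod_l(x-s_l)$ have roots in $[-1,1]$ and degree at most the number of atoms of $\nu$. By (B.3) and (B.4),
$$\omega_kp(b_k)^2\le C\prod_lg_k(s_l)^2\prod_{a\in\mathcal F}g_k(a)^2.$$
The right side has at most $2S$ factors. When computed under $P'$, it vanishes if $a'_k\in\mathcal F$ and is at most $Cp(a'_k)^2$ otherwise. Thus (B.1) implies
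$$\langle p^2\rangle\le C\Big(\int p^2\,d\nu+u^{2S-1}\Big). \tag{B.5}$$

If $r_0=1$, then $|d_i|=1/u$, and (B.5) gives $\langle(x-t_1)^2\rangle\le Cu^2$. Since $N(x)\le C\{1+(x-t_1)^2/u^2\}$, the lemma follows.

Let $r_0=r\ge2$. The polynomial $L_i^2-L_i$ is $\Pi_r$ times a polynomial of degree at most $r-2$, so $\int L_i^2d\nu=\int L_i\,d\nu$. As $\sum_iL_i=1$, we obtain $\int L_i^2d\nu\le1$. The polynomial $L_i/d_i$ is monic of degree $r-1$, and $\Pi_{r-1}$ has the least norm among such polynomials. Hence $|d_i|\le1/\Gamma_{r-1}\le u^{1-r}$. Then (B.5) gives
$$\langle L_i^2\rangle\le C(1+d_i^2u^{2S-1})\le C.$$
By the Cauchy–Schwarz inequality, it remains to prove that $\langle\Pi^2\rangle\le Cu^{2r}$. For $r<S$, this follows from (B.5) and $\Gamma_r\le u^r$.

For $r=S$, the bound (B.5) is too large by a factor $1/u$, and we must use the fact that the true model also has at most $S$ intercepts. In this case $\mathcal F$ is empty, and the nodes form the set $A'$ of intercepts of $P'$. We proceed in three steps.

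First, we reduce both models to one covariate value. If $P_w$ has finite support, take $e=0$. Otherwise choose $e$ such that
$$|a_k+\delta z_e-a'|\ge4\kappa|\delta|\qquad\text{for all }k\text{ and all }a'\in A'. \tag{B.6}$$
This is possible because each of the at most $S^2$ pairs of intercepts excludes at most one of the $S^2+1$ points $z_e$. Put $x_k=a_k+\delta z_e$ and $X=\{x_1,\dots,x_K\}$, so that $|X|\le S$. In the finite case $b_k=x_k$. In the other case $|b_k-x_k|\le|\delta|$, and (B.6) applies. In both cases,
$$|\Pi(b_k)|\le C|\Pi(x_k)|,\qquad \omega_k\le C(1+|x_k|)^{-2S}. \tag{B.7}$$

For real $t$, let $\lambda_t(w)=t+\delta(w-z_e)$ if $t$ is at least as close to $X$ as to $A'$, and let $\lambda_t(w)=t$ otherwise. Before the subtraction, these lines have slopes $\theta$ and $\theta'$, which are admissible. Almost surely on $B_e$, the differences $\lambda_t(w)-a_k-\delta w$ and $\lambda_t(w)-a'_k$ equal $t-x_k$ and $t-a_k'$, respectively, up to factors in $[1/2,3/2]$. In the finite case both equalities are exact. In the other case one is exact, and the other changes a number of size at least $2\kappa|\delta|$ by at most $\kappa|\delta|$.

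By Lemma 1(1), $g_k^e(\lambda_t)$ therefore has the sign of $t-x_k$ under $P$, and its absolute value is at least $c\min(1,|t-x_k|)$. The same holds under $P'$ with $a'_k$ in place of $x_k$.

Second, we claim that every real polynomial $p$ of degree at most $2S$, with $p\ge0$ on $X$ and $p\le0$ on $A'$, satisfies
$$\frac1K\sum_k\frac{|p(x_k)|}{(1+|x_k|)^{2S}}+\int|p|\,d\nu\le Cu^{2S-1}\|p\|_1. \tag{B.8}$$
Suppose first that $p(x)=p_0\prod_l(x-s_l)$ has only real roots. The product $\operatorname{sgn}(p_0)\prod_l\{-g^e_k(\lambda_{s_l})\}$ is nonnegative under $P$ and nonpositive under $P'$. So (B.1) gives
$$\frac1K\sum_k\prod_l\min(1,|x_k-s_l|)+\int\prod_l\min(1,|x-s_l|)\,d\nu(x)\le Cu^{2S-1}.$$
By (B.4), the left side of (B.8) is at most $Cu^{2S-1}|p_0|\prod_l(1+|s_l|)$.

For general $p$, write each irreducible quadratic factor as $(x-s)^2+v^2$ and expand the product. This expresses $p$ as a sum of at most $2^S$ polynomials with real roots, each satisfying the same sign conditions. Adding their bounds gives $Cu^{2S-1}|p_0|\prod_z(1+|z|)$, where $z$ runs over the complex roots of $p$. Landau's inequality $|p_0|\prod_z\max(1,|z|)\le\|p\|_1$ then proves (B.8).

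Third, let $\Pi^*$ be a real monic polynomial of degree $S$ vanishing on $X$, and put $Q=\Pi-\Pi^*$. Then $\deg Q<S$. The polynomial
$$p=\Pi^2-(\Pi^*)^2=Q(2\Pi-Q)$$
equals $Q^2$ on $X$ and $-Q^2$ on $A'$. Hence (B.8) gives
$$\frac1K\sum_k\frac{\Pi(x_k)^2}{(1+|x_k|)^{2S}}+\int Q^2d\nu\le Cu^{2S-1}\big(\|Q\|_1+\|Q\|_1^2\big). \tag{B.9}$$
Write $Q=\sum_{j<S}q_j\Pi_j$. For $j<S$ we have $\|\Pi_j\|_1\le2^j$ and $\Gamma_j\ge u^{S-1}$. Therefore
$$\int Q^2d\nu=\sum_jq_j^2\Gamma_j^2\ge cu^{2S-2}\|Q\|_1^2.$$
Together with (B.9), this gives $\|Q\|_1^2\le Cu(\|Q\|_1+\|Q\|_1^2)$, so $\|Q\|_1\le Cu$ for large $K$. The right side of (B.9) is then at most $Cu^{2S}$, and (B.7) gives $\langle\Pi^2\rangle\le Cu^{2S}$. □

**Lemma 5.** *(1) Let $\phi$ be a continuous function from $[-3,3]$ to a real Hilbert space. Suppose that for each $x\in[-2,2]$ there is a polynomial $p_x$ of degree at most $S$, with coefficients in that space, such that $\|\phi-p_x\|\le\epsilon$ on $[x-u,x+u]$ and $\|p_x^{(r-1)}(x)\|\le A$. Then*
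$$\Big\|\sum_id_i\phi(t_i)\Big\|\le C(A+u^{1-r}\epsilon).$$

*(2) Let $\phi$ be real, with $\alpha$-Hölder constant $A$ on $I_k$. Then*
$$\Big|\sum_iL_i(b_k)\phi(t_i)-\phi(b_k)\Big|\le CAu^\alpha N(b_k).$$

**Proof of Lemma 5.** By taking inner products with unit vectors, we may assume that $\phi$ is real. Let $\chi$ be a smooth function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,S$. Put $\tilde\phi(x)=\int\phi(x-uv)\chi(v)\,dv$. This operation preserves polynomials of degree at most $S$.

In (1), comparison with $p_x$ gives $|\phi-\tilde\phi|\le C\epsilon$ and $|\tilde\phi^{(r-1)}|\le A+Cu^{1-r}\epsilon$ on $[-2,2]$. The sum $\sum_id_i\tilde\phi(t_i)$ is a divided difference of order $r-1$, so it is bounded by $\sup|\tilde\phi^{(r-1)}|$. The contribution of $\phi-\tilde\phi$ is at most $Cu^{1-r}\epsilon$ by Lemma 4.

In (2), we have $|\phi-\tilde\phi|\le CAu^\alpha$ and $|\tilde\phi^{(r)}|\le CAu^{\alpha-r}$ on the convex hull of $b_k$ and the nodes. The Lagrange remainder of $\tilde\phi$ at $b_k$ is at most $CAu^{\alpha-r}|\Pi(b_k)|$. The contribution of $\phi-\tilde\phi$ is at most $CAu^\alpha\{1+\sum_i|L_i(b_k)|\}$. □

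**Lemma 6.** *For every candidate there is $J\in[c,C]$ such that*
$$|E\widehat\Psi(P')-J(\theta'-\theta)|\le C\rho,\qquad \operatorname{Var}\widehat\Psi(P')\le CK^{-1/2}\rho.$$

**Proof of Lemma 6.** We first compute the mean. Let $\mathrm e_j$ be the $j$th elementary symmetric polynomial. For any numbers $s_1,\dots,s_r$,
$$\prod_{l\ne i}s_l=\sum_{q=0}^{r-1}(-s_i)^q\,\mathrm e_{r-1-q}(s_1,\dots,s_r).$$
Apply this with $s_l=-U_k^0(t_l)$. Independence of the blocks gives $E\widehat T_k=T_k$, and hence $E\widehat\Psi(P')=K^{-1}\sum_k\omega_kT_k$.

Write $U^e_k(t)=(t-b^e_k)F_e(t)$, where
$$F_e(t)=\int_0^1(U_k^e)'\{b^e_k+v(t-b_k^e)\}\,dv.$$
By (B.2), the functions $F_0$, $F_1$ and $\phi=F_1/F_0$ take values in $[c,C]$ on $I_k$, and their $\alpha$-Hölder constants are at most $C\sigma$. Since $L_i(b_k)(b_k-t_i)=d_i\Pi(b_k)$, Eq. (2.5) becomes
$$T_k=\prod_lF_0(t_l)\cdot\Big\{-\Pi(b_k)\sum_id_i\phi(t_i)+(b^0_k-b^1_k)\sum_iL_i(b_k)\phi(t_i)\Big\}.$$

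Apply Lemma 5(1) with the constant polynomial $p_x=\phi(x)$. Because $r\ge2$, we may take $A=0$, and so $|\sum_id_i\phi(t_i)|\le C\sigma u^{1+\alpha-r}$. Next,
$$b^0_k-b^1_k=(\theta'-\theta)(\bar w_k^1-\bar w^0_k),\qquad 6\kappa\le\bar w_k^1-\bar w_k^0\le1.$$
Lemmas 3 and 5(2) now give
$$|T_k-J_k(\theta'-\theta)|\le C\sigma u^{1+\alpha}N(b_k),\qquad J_k=(\bar w^1_k-\bar w^0_k)\,\phi(b_k)\prod_lF_0(t_l)\in[c,C].$$
Averaging with the weights $\omega_k$ and using Lemma 4 proves the first claim, with $J=K^{-1}\sum_k\omega_kJ_k$.

We now bound the variance. Put $A_k=1+|b_k|$. Let $\widehat U$ be any score in (2.6), with mean $U$. For $t,x\in[-3,3]$,
$$\|\widehat U(t)\|_2\le CA_k,\qquad \operatorname{Var}\{\widehat U(t)-\widehat U(x)\}\le Cm^{-1/2}|t-x|.$$
The second bound holds because the rescaled response has density at most $\Lambda/\sqrt m$. Combining it with (B.2), for $x\in[-2,2]$ and $|t-x|\le u$,
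$$\|\widehat U(t)-\widehat U(x)-U'(x)(t-x)\|_2\le C\epsilon_0,\qquad \epsilon_0=\sigma u^{1+\alpha}+m^{-1/4}u^{1/2}.$$

Consider the $L^2$-valued function $\Phi_q(t)=\widehat V(t)\prod_{b\le q}\widehat U_b(t)$. Let $p_x$ be the product of the affine approximations to its $q+1$ factors. These factors are independent, so replacing them one at a time gives $\|\Phi_q-p_x\|_2\le CA_k^q\epsilon_0$ on $[x-u,x+u]$. Also $\|p_x^{(r-1)}(x)\|_2\le CA_k^{q+1}$. Lemma 5(1) gives
$$\Big\|\sum_id_i\Phi_q(t_i)\Big\|_2\le CA_k^{q+1}(1+u^{1-r}\epsilon_0).$$
The factor $\widehat E_q$ is independent of $\Phi_q$, and $\|\widehat E_q\|_2\le CA_k^{r-1-q}$. Hence $\|\widehat T_k\|_2\le CA_k^S(1+u^{1-S}\epsilon_0)$.

The weight is independent of $\widehat T_k$, and $EW_k^2=2\{1-g_k(0)^2\}\le8e^{-cb_k^2}$ absorbs the power of $A_k$. Since the datasets are independent and $K^{-1/2}u^{2-2S}=u$,
$$\operatorname{Var}\widehat\Psi(P')\le\frac CK(1+u^{2-2S}\epsilon_0^2)=CK^{-1/2}\big(K^{-1/2}+u\epsilon_0^2\big).$$
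Finally,
$$u\epsilon_0^2\le2\sigma^2u^{3+2\alpha}+2m^{-1/2}u^2\le4\sigma u^{1+\alpha},$$
because $u/\sqrt m\le(u/\sqrt m)^\alpha$ for $\alpha\le1$. This proves the second claim. □

**Proof of Theorem 2.** The case $\alpha=0$ was settled after Lemma 3. Let $\alpha>0$, and continue to condition on blocks $0,\dots,2S$, with $P$ a candidate. The selected candidates are then fixed, and the blocks used in (2.7) are independent of the conditioning.

Some selected candidate has slope within $2K^{-1/2}$ of $\theta$. By Lemma 6, $K^{-1/2}\le\rho$ and Chebyshev's inequality, there is $C_1$ such that its statistic is at most $C_1\rho$ in absolute value with probability at least $1-\eta/4$.

Now consider a selected candidate with $\Delta=|\theta'-\theta|\ge C_2\rho$, where $C_2$ is large. Lemma 6 gives $|E\widehat\Psi(P')|\ge C_1\rho+c\Delta$, and therefore
$$\Pr\{|\widehat\Psi(P')|\le C_1\rho\}\le CK^{-1/2}\rho/\Delta^2.$$
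Each grid interval contains at most one selected slope, so the sum of $\Delta^{-2}$ over these candidates is at most $CK^{1/2}/(C_2\rho)$. The probabilities thus sum to at most $C/C_2$, which is below $\eta/4$ for large $C_2$.

Together with Lemma 2, this shows that the minimizer in Step 3 satisfies $|\theta'-\theta|<C_2\rho$ with probability at least $1-\eta$. Dividing by $\sqrt m$ returns to the original units and gives $|\widehat\theta-\theta|\le C_2R_n$. □
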